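\documentclass[11pt,twoside]{article}

\usepackage{a4wide}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\def\Z{\mathbb{Z}}
\def\l{\lambda}
\def\one{\mathbf{1}}

\begin{document}

\title{\bf Hardness of Hook Optimization, Simultaneous Cores,\\
and Divisibility of Character Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study the problem of minimizing the sum of a given function over the hook lengths of a Young
diagram with $n$ cells, where $n$ is written in unary. We show that it is NP-complete even to
decide whether some such diagram avoids a given set of prime hook lengths. Consequently, it is
NP-complete to decide whether the symmetric group $S_n$ has an irreducible character of degree
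divisible by a given integer. The same reduction shows that the largest size of a simultaneous core
partition is NP-hard to compute when the number of moduli is unbounded. For arbitrary integer valued
functions, exhaustive search examines $2^{O(\sqrt n)}$ diagrams, and we show that time
$2^{O(n^{1/2-\varepsilon})}$ is impossible unless the exponential time hypothesis fails.
\end{abstract}

\section{Introduction}

We identify a partition $\l\vdash n$ with its Young diagram, and write $|\l|=n$ for its size and
$\l^*$ for its conjugate. A cell with $a$ cells to its right and $l$ cells below it has
{\em hook length} $a+l+1$. Let $N_t(\l)$ be the number of cells of hook length $t$, and for
$\varphi:[n]\rightarrow\Z$ put $\varphi[\l]=\sum_t\varphi(t)N_t(\l)$. Background on hooks and on
the characters of $S_n$ can be found in \cite{JK,Sta}.

Onn \cite{Onn} proved that for any $f,f^*:[n]\rightarrow\Z$, the sum
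$\sum_if(\l_i)+\sum_jf^*(\l^*_j)$ can be minimized over $\l\vdash n$ in polynomial time.
By telescoping along rows and columns, these are exactly the objectives in which each cell pays a
function of $a$ plus a function of $l$. In representation theory one meets functions of $a+l$
instead, which leads to the following problem.

\vskip.2cm\noindent{\bf Hook Optimization.}
Given $n$ and $\varphi:[n]\rightarrow\Z$, find $\l\vdash n$ minimizing $\varphi[\l]$.

\vskip.2cm
A diagram is a {\em $t$-core} if it has no hook of length $t$, and a {\em $T$-core} if it is a
$t$-core for all $t\in T$. When $\varphi$ is the indicator of $T$, asking whether the minimum is
zero gives the next problem.

\vskip.2cm\noindent{\bf Simultaneous Core.}
Given $n$ and $T\subseteq[n]$, decide whether there is a $T$-core of size $n$.

\vskip.2cm
Throughout, $n$ is written in unary, so that time polynomial in $n$ counts as polynomial time, as
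in \cite{Onn}. The irreducible character of $S_n$ indexed by $\l$ has degree
$d_\l=n!/\prod_t t^{N_t(\l)}$, and a $t$-core has no hook length divisible by $t$. So for a prime
$p$, the diagram $\l$ is a $p$-core exactly when $d_\l$ is divisible by the full power of $p$ in
$n!$, that is, when the character has {\em $p$-defect zero}.

\begin{example}\label{example}
Let $T=\{3,5\}$. There are seven $T$-cores,
$$\emptyset,\ (1),\ (2),\ (1^2),\ (3,1),\ (2,1^2),\ (4,2,1^2)\ ,$$
so the positive sizes that occur are $1,2,4,8$. The last diagram has hook lengths
$7,4,4,2,2,1,1,1$ and degree $8!/448=90$. It gives the only irreducible character of $S_8$ of degree
divisible by $3^2\cdot5$.
\end{example}

For one modulus $t\geq4$, Granville and Ono \cite{GO} proved that there are $t$-cores of every size,
which completed the classification of the finite simple groups with a character of $p$-defect zero.
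For two coprime moduli $s,t$, Anderson \cite{And} showed that there are finitely many cores, and
Olsson and Stanton \cite{OS} showed that the largest has size $(s^2-1)(t^2-1)/24$. For more moduli,
formulas for the largest size are known in special families such as intervals, see
\cite{Amd,Xio,YZZ}. We show that for general sets of moduli, even of primes, neither question has
an efficiently computable answer unless P$=$NP.

\begin{theorem}\label{main}
Simultaneous Core is NP-complete, even when $T$ consists of odd primes. More precisely, given a
graph $G$ and an integer $k$, one can construct in polynomial time an integer $n$ and a set
$T\subseteq[n]$ of odd primes such that, if $G$ has a $k$-clique then there is a $T$-core of size
exactly $n$, and otherwise every $T$-core has size less than $n$.
\end{theorem}

\begin{corollary}\label{degrees}
The following hold.
\begin{enumerate}
\item Given $n$ in unary and $m$ in binary, it is NP-complete to decide whether $S_n$ has an
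irreducible character of degree divisible by $m$. The same holds for the alternating group $A_n$.
\item Given a set $T$ of two or more primes in unary, it is NP-hard to compute the largest size of
a $T$-core.
\item Hook Optimization is NP-hard already for $\varphi:[n]\rightarrow\{0,1\}$.
\end{enumerate}
\end{corollary}

Earlier hardness results on characters of $S_n$, such as those of \cite{IPP}, concern the value of
a given character on a given conjugacy class. Here each number $d_\l$ is easy to compute, and the
difficulty lies in the search for $\l$. We know of no earlier hardness result for the problems above.

Our second theorem shows that for general $\varphi$ there is little to gain over examining all
$2^{O(\sqrt n)}$ diagrams. The {\em exponential time hypothesis} (ETH) states that for some $c>0$,
3-SAT with $v$ variables cannot be solved in time $O(2^{cv})$, see \cite{IPZ}. The
{\em hook polytope} is
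$$H_n\ =\ {\rm conv}\{(N_1(\l),\dots,N_n(\l))\,:\,\l\vdash n\}\ .$$
The {\em extension complexity} of a polytope is the least number of facets of a polytope that
projects onto it. It is at most the number of vertices, and so for $H_n$ it is $2^{O(\sqrt n)}$.

\begin{theorem}\label{tight}
Fix any $\varepsilon>0$. Unless ETH fails, Hook Optimization cannot be solved in time
$2^{O(n^{1/2-\varepsilon})}$, even when the values of $\varphi$, which may have both signs, are
polynomially bounded in $n$. Unconditionally, the extension complexity of $H_n$ is not
$2^{O(n^{1/2-\varepsilon})}$.
\end{theorem}

Hook lengths are differences of positions on the boundary of a diagram, so all constraints and
costs are translation invariant and there is no direct way to address a particular position.
For Theorem \ref{main} there are further restrictions: hooks can only be forbidden, their lengths
must be prime, and the size $n$ must be chosen without knowing the clique. We use the description
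of cores as lattice points, due to Garvan, Kim and Stanton \cite{GKS} and Johnson \cite{Joh}.
It makes the largest core a Lipschitz function of maximum variance on a cyclic group, as in the
spread constant of \cite{ABS}. We choose the Lipschitz bounds so that the maximum variance answers a
question about sumsets, and show that this question is hard. For Theorem \ref{tight} we use the
convexity idea of Behrend \cite{Beh} to encode a sparse graph in an interval of almost linear length.

\section{Proof of Theorem \ref{main}}

Call $S\subset\Z$ a {\em bead set} if it contains all sufficiently small integers and no
sufficiently large ones. The bead sets are exactly the translates of the sets
$\{\l_i-i:i\geq1\}$, where $\l$ is a partition padded with zeros. The cells of $\l$ correspond to
the pairs $y<x$ with $y\notin S$ and $x\in S$, and the hook length of such a cell is $x-y$, see
\cite[Section 2.7]{JK}. Thus $\l$ is a $t$-core if and only if $\Z\setminus S$ is closed under
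adding $t$.

Fix $q\geq2$. A {\em height function} is a map $h:\Z_q\rightarrow\Z$ with $h(g)\equiv g\pmod q$ for
all $g$. It defines the bead set $\{x:x<h(x\bmod q)\}$ of a $q$-core $\l_h$, and every $q$-core
arises in this way. For any real function $h$ on $\Z_q$ put
$$Q(h)\ =\ \sum_{\{g,g'\}}\big(h(g)-h(g')\big)^2\ =\ q\sum_gh(g)^2-\Big(\sum_gh(g)\Big)^2\ ,$$
where the first sum is over unordered pairs. The function $Q$ is convex and does not change when a
constant is added to $h$. The next lemma is a form of the description in \cite{GKS,Joh}.

\begin{lemma}\label{abacus}
The diagram $\l_h$ is a $t$-core if and only if $h(g+t)-h(g)\leq t$ for all $g\in\Z_q$. Its size is
$$|\l_h|\ =\ \frac{Q(h)}{2q^2}-\frac{q^2-1}{24}\ .$$
\end{lemma}

\begin{proof}
The first claim restates that $\{x:x\geq h(x\bmod q)\}$ is closed under adding $t$. For the second,
we count the pairs $y<x$ by their residues, which must be distinct. Let $g\neq g'$, let
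$u=h(g)-h(g')$, and write $u=aq+r$ with $0<r<q$. If $u>0$, the pairs with these two residues are
$y=h(g')+iq$ and $x=h(g)-jq$ with $i\geq0$, $j\geq1$ and $i+j\leq a$. Their number is
$$\frac{a(a+1)}2\ =\ \frac{u^2+u(q-2r)-r(q-r)}{2q^2}\ .$$
Exchanging $g$ and $g'$ replaces $(u,r)$ by $(-u,q-r)$ and preserves the right side. Now sum over
unordered pairs. The terms $u^2$ give $Q(h)$. The terms $u(q-2r)$ give
$\sum_gh(g)\sum_{r=1}^{q-1}(q-2r)=0$. The terms $r(q-r)$ give $q^2(q^2-1)/12$.
\end{proof}

Let now $G$ and $k$ be given, where $G$ has vertex set $[v]$. Replacing trivial inputs by fixed
ones, we may assume that $k\geq2$ and that $G$ has at least $\binom k2$ edges. We first pass to a
translation invariant graph, as Codenotti, Gerace and Vigna \cite{CGV} did for cliques in circulant
graphs. Put
\begin{equation}\label{sidon}
s_i\ =\ i+4v\,i^2+16v^3i^3\ ,\qquad i=1,\dots,v\ .
\end{equation}
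A sum $s_a+s_b+s_c$ determines the first three power sums of $a,b,c$, and hence the multiset
$\{a,b,c\}$. In particular, the differences $s_i-s_j$ with $i\neq j$ are distinct. Let $D$ be the
set of the numbers $|s_i-s_j|$ over the edges $ij$ of $G$.

\begin{lemma}\label{clique}
If there are $k$ integers all of whose pairwise distances lie in $D$, then $G$ has a $k$-clique.
\end{lemma}

\begin{proof}
Let the integers be $x_0,\dots,x_{k-1}$, and for $i\geq1$ write $x_i-x_0=s_{a_i}-s_{b_i}$ with
$a_ib_i$ an edge. The ordered pairs $(a_i,b_i)$ are distinct. For distinct $i,j\geq1$ we have
$x_i-x_j=s_c-s_d$ for some edge $cd$, and so $\{a_i,b_j,d\}=\{b_i,a_j,c\}$ as multisets.
As $a_i\neq b_i$ and $a_j\neq b_j$, either $a_i=a_j$ and $\{b_i,b_j\}=\{c,d\}$, or $b_i=b_j$ and
$\{a_i,a_j\}=\{c,d\}$. Distinct ordered pairs, any two of which agree in a coordinate, all agree in
the same coordinate. This common vertex and the $k-1$ vertices in the other coordinate form a clique.
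\end{proof}

The next lemma gives the question on sumsets which the largest core will answer.

\begin{lemma}\label{sumset}
One can construct in polynomial time a prime $q>1000$, polynomially bounded in $v$, and a set
$W\subseteq\Z_q\setminus\{0\}$ with the following properties.
\begin{enumerate}
\item If $G$ has a $k$-clique, then there are $X,Y\subseteq\Z_q$ with $X-Y\subseteq W$, $|X|=k$ and
$|Y|=(q+1)/2$, such that $Y$ contains $40$ consecutive residues.
\item If $G$ has no $k$-clique, then all $X,Y\subseteq\Z_q$ with $X-Y\subseteq W$ and
$|X|,|Y|\geq k$ satisfy $|X|+|Y|\leq(q-1)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t=s_v$, $w=t+4$ and $m=w|D|$, and let $d_1,\dots,d_m$ list each element of $D$ exactly $w$
times. Let $\sigma_1,\dots,\sigma_m$ be the sequence (\ref{sidon}) with $m$ in place of $v$. Define
$$F_0\ =\ \bigcup_{i=1}^m\{3t\sigma_i,\ 3t\sigma_i+d_i\}\ ,\qquad
\mu\ =\ 2km-w\binom k2\ >\ 0\ .$$
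Then $|F_0|=2m$. An element of the $i$-th pair minus an element of the $j$-th pair lies within $t$
of $3t(\sigma_i-\sigma_j)$. So this difference determines $\sigma_i-\sigma_j$, and if that is
nonzero then it determines $i$ and $j$. Hence an integer $d\neq0$ is a difference of two elements of
$F_0$ in exactly $w$ ways if $|d|\in D$, and in at most two ways otherwise.

If $X$ consists of the $s_i$ over a $k$-clique, then
\begin{equation}\label{small}
|F_0-X|\ \leq\ \sum_{i=1}^m|\{0,d_i\}-X|\ =\ 2km-w\binom k2\ =\ \mu\ .
\end{equation}
If $G$ has no $k$-clique, then by Lemma \ref{clique} every set $X$ of $k$ integers has a distance
outside $D$, and so
\begin{equation}\label{large}
|F_0-X|\ \geq\ 2km-\sum_{\{x,x'\}\subseteq X}|(F_0-x)\cap(F_0-x')|\ \geq\ \mu+w-2\ =\ \mu+t+2\ .
\end{equation}

Let $q$ be the least prime exceeding $1000(\max F_0+\mu+t+k)$. With intervals denoting sets of
integers, put
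$$F\ =\ F_0+\lceil q/8\rceil\ \subseteq\ [q/8,q/4]\ ,\qquad
N\ =\ \frac{q+1}2+t+\mu\ <\ 0.51q\ ,$$
and let $W$ be the image of $[1,N]\setminus F$ in $\Z_q$. We work with $Z=-Y$, so that the
condition on $X$ and $Y$ becomes the symmetric condition $X+Z\subseteq W$.

Suppose $G$ has a $k$-clique, and let $X\subseteq[1,t]$ be as in (\ref{small}). The set
$[1,N-t]\setminus(F-X)$ has at least $N-t-\mu=(q+1)/2$ elements and contains $(q/4,q/2]$. Let $Z$ be
a subset of it of size $(q+1)/2$ containing $40$ consecutive integers. Then
$X+Z\subseteq[1,N]\setminus F$, which proves part 1.

Suppose $G$ has no $k$-clique, and assume for a contradiction that $X+Z\subseteq W$,
$|X|,|Z|\geq k$ and $|X|+|Z|\geq(q+1)/2$. By symmetry we may assume $|Z|>q/4$. If $x,x'\in X$ are at
cyclic distance $u\leq q/2$, then $Z$ lies in the intersection of the arcs $[1,N]-x$ and $[1,N]-x'$
of $\Z_q$, which has size $\max\{N-u,2N-q\}$. As $2N-q<q/4$, we get $u\leq N-|Z|<q/3$.

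So all cyclic distances in $X$ are less than $q/3$. Lift $X$ to the integers within $q/3$ of one of
its elements. Two lifts differ by less than $2q/3$, and hence by less than $q/3$. After translating
$X$ and $Z$ in opposite directions, we therefore have $\{0,u\}\subseteq X\subseteq[0,u]$ for some
$u<q/3$. Since $N+u<q$, it follows that $Z\subseteq[1,N-u]$, and in particular $N-u>q/4$.

If $X$ has a subset $X_0$ of $k$ elements smaller than $q/8$, then $F-X_0$ lies in $[1,N-u]$ and is
disjoint from $Z$. So by (\ref{large}),
$$|X|+|Z|\ \leq\ (u+1)+(N-u)-(\mu+t+2)\ =\ \frac{q-1}2\ .$$
Otherwise $u\geq q/8$, as $|X|\geq k$, and $X$ misses at least $q/8-k$ elements of $[0,u]$. Then
$|X|+|Z|\leq N+1-q/8+k<(q-1)/2$. Both cases contradict the assumption.
\end{proof}

To get prime moduli we use the short interval form of Linnik's theorem, which goes back to Fogels
and Gallagher \cite{Gal} and follows from \cite[Theorem 1.1]{TZ}: {\em there are absolute constants
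$c_0$ and $0<\theta<1$ such that for all $q\geq2$, all $d$ coprime to $q$, and all $x\geq q^{c_0}$,
the interval $(x-x^\theta,x]$ contains a prime congruent to $d$ modulo $q$.}

We now construct $n$ and $T$. Let $q$ and $W$ be as in Lemma \ref{sumset}. Fix an integer constant
$c\geq\max\{12,\,c_0,\,6/(1-\theta)\}$ and put
$$L=q^c\ ,\qquad M=L/q^2\ ,\qquad E=L/q^5\ ,\qquad
\tau(d)=\begin{cases}L+2M,&d\in W,\\ L+M,&d\in\Z_q\setminus W.\end{cases}$$
Since $L\leq\tau(d)\leq2L$ and $(2L)^\theta\leq E$, for each $d\in\Z_q\setminus\{0\}$ there is a prime
$p_d\equiv d\pmod q$ with $\tau(d)-E<p_d\leq\tau(d)$. Let $T$ consist of $q$ and these primes. Put
$$P=\frac{q^2-1}4\ ,\qquad Q_0=P(L^2+2LM)+k(q+1)LM\ ,\qquad
n=\left\lfloor\frac{Q_0-qLM/2}{2q^2}-\frac{q^2-1}{24}\right\rfloor .$$
All these numbers are polynomially bounded in $v$, so the primes can be found by trial division in
polynomial time. Also $n\geq2L$, so $T\subseteq[n]$. By Lemma \ref{abacus}, the $T$-cores are exactly
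the diagrams $\l_h$ with
\begin{equation}\label{lipschitz}
h(g)-h(g')\ \leq\ p_{g-g'}\qquad\mbox{for all }g\neq g'\ .
\end{equation}

Both directions of the proof use the following computation. Let $\Z_q$ be the disjoint union of $A$
and $B$, let $X\subseteq A$ and $Y\subseteq B$, and let $y=M+L\one_A+M(\one_X-\one_Y)$. Expanding the
squares gives
\begin{equation}\label{levels}
Q(y)\ =\ L^2|A||B|+2LM\big(|X||B|+|Y||A|\big)+\eta\ ,\qquad 0\leq\eta\leq LM\ ,
\end{equation}
since $\eta=M^2Q(\one_X-\one_Y)\leq M^2q^2=LM$.

\vskip.2cm\noindent{\bf Suppose $G$ has no $k$-clique.}
Let $h$ satisfy (\ref{lipschitz}) and put $y=h-\min h$, so that $0\leq y\leq L+2M$.
For $a\in[0,M)$ and $b\in[M,L+M)$ let
$$y_{a,b}\ =\ M\one_{\{y>a\}}+L\one_{\{y>b\}}+M\one_{\{y>L+M+a\}}\ .$$
The average of $y_{a,b}$ over all such $a,b$ is $y$. By convexity, $Q(h)=Q(y)\leq Q(y_{a,b})$ for
some $a,b$. This function has the form in (\ref{levels}), with
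$$A=\{y>b\}\ ,\qquad B=\{y\leq b\}\ ,\qquad X=\{y>L+M+a\}\ ,\qquad Y=\{y\leq a\}\ .$$
For $g\in X$ and $g'\in Y$ we have $h(g)-h(g')>L+M$, so (\ref{lipschitz}) forces $g-g'\in W$.
Thus $X-Y\subseteq W$.

Assume first that $|A|\neq(q\pm1)/2$. Then $|A||B|\leq P-2$ and $|X||B|+|Y||A|\leq2P$. Since
$(4P+1)LM=L^2$, equation (\ref{levels}) gives $Q(h)\leq(P-1)L^2\leq Q_0-qLM$.

Assume next that $|A|=(q\pm1)/2$, so that $|A||B|=P$. We claim that
$$|X||B|+|Y||A|\ \leq\ P+(k-1)\frac{q+1}2\ .$$
Each term on the left is at most $P$, so the claim holds if $|X|<k$ or $|Y|<k$. Otherwise
Lemma \ref{sumset} gives $|X|+|Y|\leq(q-1)/2$, and the whole left side is at most $P$. Now
(\ref{levels}) gives
$$Q(h)\ \leq\ P(L^2+2LM)+(k-1)(q+1)LM+LM\ =\ Q_0-qLM\ .$$
In both cases $|\l_h|<n+1-LM/(4q)<n$ by Lemma \ref{abacus}, as required.

\vskip.2cm\noindent{\bf Suppose $G$ has a $k$-clique.}
Take $X,Y$ from part 1 of Lemma \ref{sumset}, and put $B=Y$ and $A=\Z_q\setminus Y$. As $0\notin W$
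we have $X\subseteq A$. Let $y$ be the function in (\ref{levels}). It equals $0$ on $Y$, $L+M$ on
$A\setminus X$, and $L+2M$ on $X$, and it satisfies $Q_0\leq Q(y)\leq Q_0+LM$.

For $g\in A$, fix $h(g)$ to be the largest integer congruent to $g$ which is at most $y(g)-E$.
Then {\em every} choice of heights $h(g)\equiv g$ in $[0,L/2]$ for $g\in Y$ gives a $T$-core. Indeed,
for $g\in A$ and $g'\in Y$ we have $h(g)-h(g')\leq y(g)-E\leq\tau(g-g')-E$, because
$X-Y\subseteq W$. For all other ordered pairs we have $h(g)-h(g')\leq L\leq\tau(g-g')-E$. So
(\ref{lipschitz}) holds. It remains to choose the heights on $Y$ so that the size is exactly $n$.
We do this in three steps.

First, choose $e\in[E,E+q)$ such that the residues of $e,e+1,\dots,e+39$ lie in $Y$, and give each
$g\in Y$ its representative in $[e,e+q)$ as height. Both $h$ and $y$ take values in $[0,2L]$, and
they differ by at most $2E$ at each point. So each squared difference changes by at most $16EL$, and
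$|Q(h)-Q(y)|\leq8q^2EL\leq LM$. Hence $|Q(h)-Q_0|\leq2LM$, and by Lemma \ref{abacus},
$$n\ \leq\ |\l_h|\ \leq\ n+LM/q\ =\ n+L^2/q^3\ .$$

Second, let $u$ be the height of the residue of $e+1$, and increase $u$ by $q$ repeatedly, keeping
$u\leq L/2$. Each increase changes the size by at most $2L$. As a function of $u$, the value $Q(h)$
is a constant plus $(q-1)(u-\bar u)^2$, where $\bar u$ is the mean of the other heights. Half of
these are at least $L$ and the rest are nonnegative, so $\bar u\geq L/2$. Running all the way from
the initial value $u_1\leq2E$ to the last value $u_2>L/2-q$ would lower the size by
$$\frac{(q-1)(u_2-u_1)(2\bar u-u_1-u_2)}{2q^2}\ \geq\ \frac{(q-1)L^2}{18q^2}\ >\
\frac{L^2}{q^3}+4q^3\ .$$
So we can stop the first time the size is at most $n-4q^3$. The deficit $\rho=n-|\l_h|$ then
satisfies $4q^3\leq\rho\leq4q^3+2L\leq3L$.

Third, we remove the deficit by sums of squares, a device also used in \cite{GO}. For
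$i=0,\dots,8$ and an integer $t_i$, replace the two heights $e+4i+2$ and $e+4i$ by $e+4i+2+qt_i$ and
$e+4i-qt_i$. This preserves the sum of the heights, so by Lemma \ref{abacus} it adds $qt_i^2+2t_i$
to the size. Choose $t_0\in[0,2q)$ with $2t_0\equiv\rho\pmod q$ and $t_0\equiv\rho\pmod2$. Then
$qt_0^2+2t_0$ is congruent to $\rho$ modulo $2q$ and is at most $4q^3$. By Lagrange's four square
theorem there are integers $t_1,\dots,t_4$ with
$$\rho-(qt_0^2+2t_0)\ =\ 2q(t_1^2+t_2^2+t_3^2+t_4^2)\ .$$
Put $t_{i+4}=-t_i$ for $i=1,\dots,4$. The nine replacements together add exactly $\rho$. Moreover,
$q|t_i|\leq\max\{2q^2,\sqrt{2qL}\}\leq E$ since $c\geq12$, so the new heights lie in
$[0,3E]\subseteq[0,L/2]$. We have obtained a $T$-core of size $n$.

\vskip.2cm
The clique problem is NP-complete \cite{Kar}, and Simultaneous Core is in NP since the hook lengths
of a given diagram are easy to list. This proves Theorem \ref{main}. \qed

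\vskip.2cm
Parts 2 and 3 of Corollary \ref{degrees} are immediate. For part 1, let $m$ be the largest divisor
of $n!$ whose prime factors lie in $T$. It has $O(n\log n)$ bits, and it divides $d_\l$ exactly when
$\l$ is a $T$-core. For $n\geq2$ the irreducible degrees of $A_n$ are the $d_\l$ with $\l\neq\l^*$
and the $d_\l/2$ with $\l=\l^*$, see \cite{JK}. As $m$ is odd, the answers for $S_n$ and $A_n$
agree. Both problems are in NP by the formula for $d_\l$. \qed

\section{Proof of Theorem \ref{tight}}

Labeling $v$ vertices by integers so that all sums of two labels are distinct needs an interval of
length $\Omega(v^2)$, which is too long for our purpose. But we only need the sums along edges to be
unique, and after subdividing the edges an interval of length $v^{1+o(1)}$ suffices.

\begin{lemma}\label{labels}
Fix $\delta\geq1$. Given a graph $G$ with $v\geq2$ vertices and maximum degree at most $\delta$, one
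can construct in polynomial time a subdivision $G'$ of $G$, an integer
$w\leq v\,2^{O(\sqrt{\log v})}$, and distinct integers $s_u\in[0,w)$ for the vertices $u$ of $G'$,
with the following property. If $u=u'$ or $uu'$ is an edge of $G'$, then $s_a+s_b=s_u+s_{u'}$
implies $\{a,b\}=\{u,u'\}$.
\end{lemma}

\begin{proof}
Let $r=\lceil\sqrt{\log_2v}\,\rceil$ and $K=\lceil v^{1/r}\rceil$, and place the vertices of $G$ at
distinct points of the grid $\Gamma=\{0,\dots,K-1\}^r$.

We use the routing argument of Bene\v s \cite{Ben}: any permutation $\pi$ of $\Gamma$ is a product
of $2r-1$ permutations which change only coordinate $1,2,\dots,r,\dots,2,1$, respectively. To see
this, take two copies of the set of lines in direction $1$, and for each $x\in\Gamma$ join the line
of $x$ in the first copy to the line of $\pi(x)$ in the second. This bipartite multigraph is
$K$-regular, so a proper coloring of its edges by $0,\dots,K-1$ can be found in polynomial time.
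Move each $x$ along its line so that its first coordinate is its color. Then use induction within
each hyperplane with fixed first coordinate to bring it to the line of $\pi(x)$, and finally move it
along that line.

Split the edges of $G$ greedily into $2\delta-1$ matchings, and regard each matching as an
involution of $\Gamma$. For each edge of $G$, the route of one of its ends is a walk to the other
end made of $2r-1$ axis parallel segments. Subdivide the edge by one new vertex for each grid point
of each segment. This gives $G'$ and positions $x_u\in\Gamma$ with Euclidean distance
$\|x_u-x_{u'}\|\leq1$ for every edge $uu'$. For each matching and each of the $2r-1$ stages, a grid
point lies on at most $K$ segments. So at most $C=4\delta rK$ vertices share a position. Choose tags
$c_u\in[2C]$, distinct for vertices at the same position, such that $c_u$ has the parity of the
coordinate sum of $x_u$. Assign to $u$ the vector
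$$\big(x_u,\ \|x_u\|^2,\ c_u,\ c_u^2\big)\ \in\ \Z^{r+3}\ .$$

Suppose $\|x_u-x_{u'}\|\leq1$ and the vectors of $a,b$ have the same sum as those of $u,u'$.
By the parallelogram law $\|x_a-x_b\|=\|x_u-x_{u'}\|$, and also $x_a-x_b\equiv x_u-x_{u'}\pmod2$.
So $x_a-x_b=\pm(x_u-x_{u'})$, and we may assume $x_a=x_u$ and $x_b=x_{u'}$. The last two coordinates
give $\{c_a,c_b\}=\{c_u,c_{u'}\}$. If $x_u=x_{u'}$, this gives $\{a,b\}=\{u,u'\}$. If
$x_u\neq x_{u'}$, then parity forces $c_a=c_u$ and $c_b=c_{u'}$, with the same conclusion.

Finally, let $s_u$ be the integer whose digits are the coordinates of the vector of $u$, in the
mixed radix system with radices $2K,\dots,2K,\ 2rK^2,\ 4C+1,\ 8C^2+1$. There are no carries when two
such integers are added, so the property holds. Let $w$ be the product of the radices. As
$K^r\leq2^rv$, we have $w=O(4^rv\,r^4K^5)\leq v\,2^{O(\sqrt{\log v})}$.
\end{proof}

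Next we show that the two ends of a bead set can be prescribed while the size stays fixed.
Let $z\geq1$, $R=22z+1$ and $n=100z^2$. If $\l$ has largest hook length $R$, translate its bead set
$S$ so that the least integer outside $S$ is $0$. Then $\max S=R$. Define the {\em ends} of $\l$ as
$$A=\{a\in[0,z]\,:\,a\notin S\}\ ,\qquad B=\{b\in[0,z]\,:\,R-b\in S\}\ .$$
Both contain $0$. Writing $\nu(j)=N_{R-j}(\l)$, we have
\begin{equation}\label{convolution}
\nu(j)\ =\ |\{(a,b)\in A\times B\,:\,a+b=j\}|\ ,\qquad 0\leq j\leq z\ .
\end{equation}

\begin{lemma}\label{ends}
Any sets $A,B\subseteq[0,z]$ which both contain $0$ are the ends of some $\l\vdash n$ with largest
hook length $R$.
\end{lemma}

\begin{proof}
The requirements determine $S$ outside the $20z$ middle positions $z+1,\dots,21z$. Put exactly $10z$
of the middle positions in $S$. The number of pairs $y<x$ with $y\notin S$ and $x\in S$, not both in
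the middle, does not depend on this choice, and is at most $(2z+2)R\leq n$. The number of such pairs
inside the middle takes every value from $0$ to $100z^2=n$, since exchanging two adjacent positions
changes it by at most one. So the total can be made $n$.
\end{proof}

Let now $G$ be a graph with $v$ vertices and maximum degree at most a constant $\delta$. Add an
isolated vertex $o$ and apply Lemma \ref{labels}, obtaining $G'$, $w$ and the $s_u$. On each path of
$G'$ which replaces an edge of $G$, call one edge {\em marked} and the others {\em plain}. Put
$$t_u=3w+s_u\in[3w,4w)\ ,\qquad z=12w\ ,\qquad R=22z+1\ ,\qquad n=100z^2\leq v^{2+o(1)}\ .$$
Call $j\in[1,z]$ {\em forbidden} if it is not one of the $t_u$ and does not lie in $[6w,8w)$.
We minimize five linear functions of the numbers $N_t(\l)$, one after the other, over $\l\vdash n$.
For each we give a lower bound, valid when the previous bounds are attained, and describe the case
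of equality.

\begin{enumerate}
\item Let $\varphi_1[\l]=\sum_{t>R}N_t(\l)$. This is at least $0$, with equality when no hook is
longer than $R$.

\item Let $\varphi_2[\l]=-N_R(\l)$. The longest hook of a diagram is unique, so this is at least
$-1$, with equality when the largest hook length is $R$. From now on the ends $A,B$ are defined and
(\ref{convolution}) holds.

\item Let $\varphi_3[\l]$ be the sum of $\nu(j)$ over the forbidden $j$. This is at least $0$, with
equality when $A+B$ has no forbidden element. Then neither do $A$ and $B$, as both contain $0$.

\item Let $\varphi_4[\l]=-\nu(t_o)$. The nonzero elements of $A$ and $B$ are at least $3w$, and
$t_o<4w$. So this is at least $-2$, with equality when $t_o\in A\cap B$. Then neither $A$ nor $B$
meets $[6w,8w)$, since $t_o+[6w,8w)\subseteq[9w,12w)$ is forbidden. So all their nonzero elements
are among the $t_u$.

\item Let $\alpha_u$ and $\beta_u$ be the indicators of $t_u\in A$ and $t_u\in B$. By
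(\ref{convolution}) and Lemma \ref{labels}, for every vertex $u$ and edge $uu'$ of $G'$ we have
$$\nu(t_u)=\alpha_u+\beta_u\ ,\qquad \nu(2t_u)=\alpha_u\beta_u\ ,\qquad
\nu(t_u+t_{u'})=\alpha_u\beta_{u'}+\alpha_{u'}\beta_u\ .$$
Let $\varphi_5[\l]$ be the sum of the following nonnegative terms:
\begin{align*}
\nu(t_u)-2\nu(2t_u)&=(\alpha_u-\beta_u)^2&&\mbox{for each vertex }u,\\
\nu(t_u)+\nu(t_{u'})-2\nu(t_u+t_{u'})&=(\alpha_u-\beta_{u'})^2+(\alpha_{u'}-\beta_u)^2
&&\mbox{for each plain }uu',\\
\nu(t_u+t_{u'})&=\alpha_u\beta_{u'}+\alpha_{u'}\beta_u&&\mbox{for each marked }uu'.
\end{align*}
The sum is $0$ exactly when $\alpha=\beta$, the two ends of each plain edge have the same value, and
no marked edge has value $1$ at both ends.
\end{enumerate}

Call $\l$ {\em good} if it attains all five bounds. For good $\l$, the vector
$(\frac12\nu(t_u))_{u\in V(G)}$ is the indicator of an independent set of $G$. Conversely, given an
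independent set, extend its indicator along the plain edges to a vector $\alpha$ on $G'$ with
$\alpha_o=1$. Applying Lemma \ref{ends} to $A=B=\{0\}\cup\{t_u:\alpha_u=1\}$ gives a good diagram
with this vector. So good diagrams exist, they are exactly the lexicographic minimizers of
$(\varphi_1[\l],\dots,\varphi_5[\l])$, and they yield exactly the independent sets of $G$.

\vskip.2cm
For the first claim of the theorem, let $\varphi_6[\l]=-\sum_{u\in V(G)}\nu(t_u)$. Each $\varphi_i$
is given by a function from $[n]$ to $[-n,n]$, so $|\varphi_i[\l]|\leq n^2$. Hence minimizing the
single polynomially bounded function
$$\varphi\ =\ \sum_{i=1}^6(3n^2)^{6-i}\varphi_i$$
minimizes $(\varphi_1[\l],\dots,\varphi_6[\l])$ lexicographically, and gives a maximum independent
set of $G$. We may assume $\varepsilon<1/2$, and then
$n^{1/2-\varepsilon}\leq v^{1-2\varepsilon+o(1)}$. So an algorithm with running time
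$2^{O(n^{1/2-\varepsilon})}$ would find maximum independent sets in graphs of maximum degree $3$ in
time $2^{o(v)}$. This contradicts ETH, see \cite{IPZ,JS}.

For the second claim, note that the convex hull of the vectors of the good diagrams is a face of
$H_n$, and this face projects onto the independent set polytope of $G$. Extension complexity does
not increase under taking faces and projections. G\"o\"os, Jain and Watson \cite{GJW} constructed an
infinite family of graphs of bounded degree whose independent set polytopes have extension
complexity $2^{\Omega(v/\log v)}$. Since $n^{1/2-\varepsilon}=o(v/\log v)$, the claim follows. \qed

\vskip.2cm
We close with the limits of these arguments. The number of primes in Theorem \ref{main} grows with
the input, so nothing follows for a fixed number of moduli. The exponent $1/2-\varepsilon$ in Theorem
\ref{tight} is proved for general $\varphi$, and not for Simultaneous Core. Neither theorem covers the
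function $\varphi=\log$, whose minimizers give the characters of largest degree studied in
\cite{AE,DS}. It would also be interesting to know whether part 1 of Corollary \ref{degrees} remains
true when the degree is required to equal $m$.

\end{document}
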